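\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\small

\title{\bf A counting proof of a lower bound for signed sums\\
of orthonormal vectors over a small set of signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Improving a theorem of Hajela, Chasapis and Skarmogiannis proved that if
$1/n<\delta<1$ and $S\subseteq\{-1,1\}^n$ has at most $2^{\delta n}$ elements, then some
orthonormal basis $x_1,\ldots,x_n$ of $\R^n$ satisfies
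\[
\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_\infty\gr c\sqrt{\log(e/\delta)}
\]
for every $\epsilon\in S$. We prove this, with $c=1/2$, by a short count on the discrete cube
which uses neither random rotations nor Gaussian estimates. Up to the signs of its vectors,
the basis does not depend on $S$. A separate short argument gives their companion estimates
for an arbitrary norm and independent uniform points in the Euclidean unit ball, or in a
typical rotation of a symmetric convex body of the same volume.
\end{abstract}

\section{Introduction}

For symmetric convex bodies $K$ and $D$ in $\R^n$, consider the balancing constant
\[
\beta(K,D)=\max_{x_1,\ldots,x_n\in K}\ \min_{\epsilon\in\{-1,1\}^n}
\|\epsilon_1x_1+\cdots+\epsilon_nx_n\|_D,
\]
where $\|\cdot\|_D$ is the norm with unit ball $D$. Koml\'os conjectured that for the Euclidean
unit ball $B_2^n$ and the cube $B_\infty^n=[-1,1]^n$ one has $\beta(B_2^n,B_\infty^n)=O(1)$.
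Banaszczyk \cite{Ban} obtained the bound $O(\sqrt{\log n})$. A recent preprint of Guo, Fang
and Lu \cite{GFL} proves the conjecture; see also Karingula and Lovett \cite{KL}.

No constant bound is possible when the signs have to come from a set $S$ of cardinality
$2^{o(n)}$ that is fixed in advance. This was discovered by Hajela \cite{Haj}. His estimate was
strengthened as follows in \cite[Theorem 1.2]{CS}. Here and below, $\log$ is the natural
logarithm.

\begin{theorem}[Chasapis--Skarmogiannis]\label{thm:CS}
Let $1/n<\delta<1$ and let $S\subseteq\{-1,1\}^n$ satisfy $|S|\ls2^{\delta n}$. Then $\R^n$ has
an orthonormal basis $x_1,\ldots,x_n$ with
\[
\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_\infty\gr c\sqrt{\log(e/\delta)}
\qquad\text{for every }\epsilon\in S,
\]
where $c>0$ is an absolute constant.
\end{theorem}

The only proof we know of in the literature is the one in \cite{CS}. Following Hajela, it
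rotates the standard basis at random and takes a union bound over $S$. To estimate the
probability of failure for one sign vector, it passes from the Haar measure on $O(n)$ to the
uniform measure on the sphere, compares that measure with the Gaussian one by a lemma from
\cite{KV}, and then bounds a Gaussian tail from below.

The purpose of this note is to show that these steps can be omitted. We keep the union bound,
but we randomize only the signs of one fixed basis. This gives Theorem \ref{thm:CS} in its full
range and in a slightly stronger form.

\begin{theorem}\label{thm:main}
Let $1/n<\delta<1$. There is an orthonormal basis $u_1,\ldots,u_n$ of $\R^n$, depending only on
$n$ and $\delta$, with the following property. For each $S\subseteq\{-1,1\}^n$ with
$|S|\ls2^{\delta n}$ there is $\eta\in\{-1,1\}^n$ such that the orthonormal vectors
$x_i=\eta_iu_i$ satisfy
\[
\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_\infty\gr\frac12\sqrt{\log(e/\delta)}
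\qquad\text{for every }\epsilon\in S.
\]
\end{theorem}

The proof, in Section \ref{sec:main}, is self-contained. We cut the index set into blocks of
length $k$, with $k$ of the order of $\log(1/\delta)$. There are so many blocks that a single
$\eta$ can agree with every member of $S$ on at least one whole block, and such an agreement
produces a coordinate equal to $\sqrt k$.

The ingredients are familiar. Forcing a sign vector to match the sign pattern of a row of a
matrix is the mechanism of Kunisky's lower bound $1+\sqrt2$ for the Koml\'os constant
\cite[Proposition 2.3]{Kun}. Agreement on at least one of several disjoint blocks is the
``tribes'' event of Ben-Or and Linial \cite{BL}. Blocks on which random signs match a fixed
pattern also occur in lower bounds for randomized Hadamard transforms, for example in
\cite[Appendix A.7]{Smo}.

Chasapis and Skarmogiannis also treat random points and general norms. In Section
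\ref{sec:random}, which is independent of Section \ref{sec:main}, we give a direct route to
their estimates. Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, let $\nu_n$ be the
Haar probability measure on $O(n)$, and write $|K|$ for the volume of a body $K$.

\begin{theorem}\label{thm:random}
Fix a symmetric convex body $D$ in $\R^n$, a set $S\subseteq\{-1,1\}^n$ and $r>0$. For a
symmetric convex body $K$ and independent points $x_1,\ldots,x_n$ uniformly distributed in $K$,
put
\[
p(K)=\P\Big(\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D\ls r\ \text{ for some }\epsilon\in S\Big).
\]
\begin{enumerate}
\item[\rm(i)] We have $p(B_2^n)\ls\frac65|S|\,\gamma_n(3rD)$.
\item[\rm(ii)] If $|K|=|B_2^n|$, then
$\int_{O(n)}p(U(K))\,d\nu_n(U)\ls\frac65|S|\,\gamma_n(3rD)$.
\end{enumerate}
\end{theorem}

To compare this with \cite{CS}, let $0<\delta<1$ and $|S|\ls2^{\delta n}$. Define $\rho$ by
$\gamma_n(2\rho D)=(2^\delta e)^{-n}$; this is the number denoted there by $t_{D,\delta}m(D)$.
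For $r=2\rho/3$, part (i) gives $p(B_2^n)\ls\frac65e^{-n}$. This contains
\cite[Theorem 1.5]{CS}, which has $r=\rho/10$ and the bound $3e^{-n}$. For $r=2\rho/3$ again,
part (ii) and Markov's inequality give $p(U(K))\ls e^{-n/2}$ for all $U$ outside a set of
measure at most $\frac65e^{-n/2}$, which contains \cite[Theorem 1.6]{CS}.

The original proofs of these two results use an inequality of Gluskin and Milman \cite{GM},
which rests on the sharp Young inequality. Our proof of (i) is elementary, and for (ii) we
quote a classical rearrangement inequality. The intermediate result \cite[Theorem 1.4]{CS}, on
random rotations of a fixed $n$-tuple, is neither used nor reproved here. Related estimates for
weighted sums can be found in \cite{CGS}.

\section{A counting proof of the improved Hajela bound}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k\gr0$ be the integer with $4^k\ls1/\delta<4^{k+1}$. If $k=0$, then $\log(e/\delta)<4$ and
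the standard basis works. Assume that $k\gr1$. Then $\log(e/\delta)<1+(k+1)\log4<4k$, so it is
enough to obtain the lower bound $\sqrt k$.

Choose $m=\lfloor n/k\rfloor$ disjoint sets $I_1,\ldots,I_m\subseteq\{1,\ldots,n\}$ with $k$
elements each. Since $k\ls4^k<n$ and $2k\ls2^k$, we have
\begin{equation}\label{eq:m}
m2^{-k}\gr\frac{n}{2k}\,2^{-k}\gr n4^{-k}\gr\delta n.
\end{equation}
The normalized indicator vectors $k^{-1/2}\mathbf 1_{I_j}$ are orthonormal, so they are the
first $m$ rows of an orthogonal $n\times n$ matrix. Let $u_1,\ldots,u_n$ be its columns. For
$j\ls m$ and $\epsilon,\eta\in\{-1,1\}^n$, the $j$-th coordinate of
$\sum_i\epsilon_i\eta_iu_i$ is
\[
\frac1{\sqrt k}\sum_{i\in I_j}\epsilon_i\eta_i,
\]
which equals $\sqrt k$ if $\eta$ and $\epsilon$ coincide on $I_j$.

Fix $\epsilon$. As the blocks are disjoint, the proportion of $\eta\in\{-1,1\}^n$ that coincide
with $\epsilon$ on none of them is exactly $(1-2^{-k})^m$, and this is at most $e^{-\delta n}$
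by \eqref{eq:m}. Since $|S|e^{-\delta n}<1$, some $\eta$ coincides with each $\epsilon\in S$ on
at least one block. This $\eta$ has the required property.
\end{proof}

\begin{remark}
One can also find $\eta$ by the usual greedy covering procedure. For $j=1,\ldots,m$ in turn,
let $\eta$ take on $I_j$ the most frequent pattern among the members of $S$ that have not yet
been matched. Each step matches at least a fraction $2^{-k}$ of these, so at most
$|S|(1-2^{-k})^m<1$ of them remain at the end.
\end{remark}

\section{Signed sums of random points}\label{sec:random}

We turn to Theorem \ref{thm:random}. Throughout this section $X_1,\ldots,X_n$ are independent
and uniformly distributed in $B_2^n$, and $Z$ has law $\gamma_n$. Let $\mathcal F$ be the class
of functions $F:\R^n\to[0,1]$ of bounded support for which $F(y)$ is a non-increasing function
of $\|y\|_2$.

\subsection{Points in the Euclidean ball}

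The next lemma combines two known facts, both of which we prove: a special case of Anderson's
inequality \cite{And}, and the representation of $Z$ as a random multiple of a uniform point of
the ball (see \cite{BGMN} for representations of this kind).

\begin{lemma}\label{lem:gauss}
Every $F\in\mathcal F$ satisfies $\E F\big(3(X_1+\cdots+X_n)\big)\ls\frac65\,\E F(Z)$.
\end{lemma}

\begin{proof}
First, $y\mapsto\E F(y+\lambda X_1)$ belongs to $\mathcal F$ for every $\lambda\gr0$. Indeed,
since $F=\int_0^1\mathbf 1_{\{F>s\}}\,ds$, it suffices to check that
$|C\cap(y+\lambda B_2^n)|$ is a non-increasing function of $\|y\|_2$ when $C$ is a centered
ball and $\lambda>0$. This volume depends only on $\|y\|_2$. As $y$ moves along a ray from the
origin, a parallel line that meets both balls cuts them in intervals of fixed lengths whose
midpoints are $\|y\|_2$ apart. Their overlap cannot increase with $\|y\|_2$, and we integrate
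over these lines.

For $\lambda_1,\ldots,\lambda_n\gr0$ put
$\Psi(\lambda_1,\ldots,\lambda_n)=\E F(\sum_j\lambda_jX_j)$. By repeated use of the first step,
$H_i(y)=\E F(y+\sum_{j\ne i}\lambda_jX_j)$ belongs to $\mathcal F$. Since
$\Psi=\E H_i(\lambda_iX_i)$, the function $\Psi$ is non-increasing in each variable.

Now take $R_1,\ldots,R_n\gr0$, independent of each other and of the $X_j$, such that $R_i^2$ is
chi-squared with $n+2$ degrees of freedom. The density of $R_i$ is proportional to
$s^{n+1}e^{-s^2/2}$, so the density of $R_iX_i$ at $y$ is proportional to
\[
\int_{\|y\|_2}^\infty s^{-n}\,s^{n+1}e^{-s^2/2}\,ds=e^{-\|y\|_2^2/2}.
\]
Thus each $R_iX_i$ has law $\gamma_n$, and so does $n^{-1/2}\sum_iR_iX_i$. The variable $R_i^2$
has mean $n+2\ls3n$ and variance $2(n+2)\ls6n$, so Chebyshev's inequality gives
$\P(R_i^2>9n)\ls1/(6n)$. With probability at least $5/6$, therefore, all the numbers
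$R_i/\sqrt n$ are at most $3$. Hence
\[
\E F(Z)=\E\,\Psi\Big(\frac{R_1}{\sqrt n},\ldots,\frac{R_n}{\sqrt n}\Big)
\gr\frac56\,\Psi(3,\ldots,3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}{\rm(i)}]
Define
\begin{equation}\label{eq:F}
F(y)=\nu_n(\{U\in O(n):Uy\in3rD\}).
\end{equation}
This function is radial by the invariance of $\nu_n$. It belongs to $\mathcal F$ because $D$ is
bounded, convex and contains the origin. The rotational invariance of $\gamma_n$ gives
$\E F(Z)=\gamma_n(3rD)$.

Let $Y_1,\ldots,Y_n$ be independent and uniform in a symmetric convex body $K$. Every signed sum
$\sum_i\epsilon_iY_i$ has the law of $\sum_iY_i$, and the points $UY_i$ are independent and
uniform in $U(K)$. A union bound over $S$ and Fubini's theorem give
\begin{equation}\label{eq:union}
\int_{O(n)}p(U(K))\,d\nu_n(U)\ls|S|\;\E F\big(3(Y_1+\cdots+Y_n)\big).
\end{equation}
For $K=B_2^n$ the left-hand side is $p(B_2^n)$, and Lemma \ref{lem:gauss} bounds the right-hand
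side by $\frac65|S|\gamma_n(3rD)$.
\end{proof}

\subsection{Points in a rotated convex body}

As in \cite{GM}, we reduce to the ball by rearrangement. Such a reduction, followed by a Gaussian
comparison, is also used by Paouris and Pivovarov \cite{PP} for volumes of random convex sets.
We need the following case of the inequality of \cite{Rog,BLL}.

\begin{proposition}[Rogers, Brascamp--Lieb--Luttinger]\label{prop:BLL}
Let $f_0,\ldots,f_n$ be non-negative integrable functions on $\R^n$, with symmetric decreasing
rearrangements $f_0^*,\ldots,f_n^*$. Then
\[
\int_{(\R^n)^n}f_0\Big(\sum_{i=1}^ny_i\Big)\prod_{i=1}^nf_i(y_i)\,dy_1\cdots dy_n
\ls\int_{(\R^n)^n}f_0^*\Big(\sum_{i=1}^ny_i\Big)\prod_{i=1}^nf_i^*(y_i)\,dy_1\cdots dy_n.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:random}{\rm(ii)}]
With $F$ as in \eqref{eq:F}, take $f_0(y)=F(3y)$ and $f_1=\cdots=f_n=\mathbf 1_K/|K|$. Since
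$F\in\mathcal F$ and $|K|=|B_2^n|$, we have almost everywhere $f_0^*=f_0$ and
$f_i^*=\mathbf 1_{B_2^n}/|B_2^n|$ for $i\gr1$. Proposition \ref{prop:BLL} and Lemma
\ref{lem:gauss} yield
\[
\E F\big(3(Y_1+\cdots+Y_n)\big)\ls\E F\big(3(X_1+\cdots+X_n)\big)\ls\tfrac65\,\gamma_n(3rD).
\]
Substituting this in \eqref{eq:union} finishes the proof.
\end{proof}

\footnotesize
\bigskip

\noindent{\bf Keywords:} signed sums, orthonormal bases, Hajela's theorem, Koml\'os problem,
small ball estimates.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 05D40, 52A40, 60D05.

\end{document}
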